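# Learning to Assist Humans by Minimizing Empowerment

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant's behavior is usually explained by its training objective. Empowerment via Successor Representations (ESR) is designed to maximize a human's effective empowerment, by alternately estimating a mutual information reward and running reinforcement learning on it. We ask whether this loop ascends its objective. We prove that at long horizons it can systematically descend it, to the human's benefit. First, a closed form shows that in deterministic environments, long-horizon effective empowerment measures how *long* the human takes to reach their own future states. Second, when the assistant chooses which doors to open for a reversibly moving human, every fixed point of ESR with exact critics is a global *minimizer* of effective empowerment, up to an explicit factor that tends to one for long horizons and short time steps. In that limit, ESR's policy gradient is exactly the negative of the true gradient. Third, in every finite MDP, ESR's fixed points have long-horizon hitting times bounded by the square of any competing assistant's resistance diameter, and the square is necessary. True maximizers of the objective admit no such bound.

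## 1 Introduction

Assistants that do not infer rewards need another signal to learn from. Myers et al. [1] propose *effective empowerment*, the discounted sum of mutual informations between the human's current action and a future state. Their algorithm, ESR, estimates each term with contrastive learning and gives it to an RL algorithm as a reward.

This reward has an unusual property. How much an action reveals about the future depends on what the assistant does afterwards. Entering a room says little if the door stays open, and a great deal if the assistant locks it. The RL step treats the reward as given, so it never sees this effect.

Does ESR increase the quantity it is meant to maximize? We show that the omitted effect can be twice as large as the retained one, with the opposite sign. This happens throughout a natural class of navigation problems. There the objective favors bottlenecks, while the algorithm removes them.

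Our core contribution is an inequality, valid for every finite MDP and every discount, that explains this reversal (Theorem 2). If the current assistant makes travel slow, then any assistant offering better connections earns a large return under the *current* reward. Together with a closed form for the objective (Theorem 1), this yields guarantees for the policies ESR returns (Theorem 3 and Corollary 4). It also shows that, in the navigation problems above, ESR minimizes its own objective (Theorems 5 and 6).

## 2 Related Work

Our analysis connects empowerment, repeated retraining, and electrical networks.

**Assistive Agents.** Empowerment [2] was applied to assistance by Du et al. [3] and made scalable by ESR [1]. The reward bound in [1] concerns a history-conditioned version of the objective, and we do not use it. Yang et al. [4] show that empowering a user can disempower a bystander. We study the user alone, and we know of no earlier guarantee for the fixed points of ESR.

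**Empowerment and Temporal Distance.** We use the successor distance of [5]. The closest analysis is by Ji et al. [6], who express skill-based empowerment as the *reduction* in temporal distance gained by committing to a skill. We find that the action-based sum of [1] telescopes to the distance *itself*, so it grows when travel becomes harder.

**Repeated Retraining.** ESR's fixed points are performatively stable policies [7, 8]. Miller et al. [9] construct a quadratic prediction problem whose stable point is the worst model for the true objective. We establish such a reversal for an existing algorithm across a class of environments, and identify the useful quantity it optimizes instead.

**Network Design.** Ghosh et al. [10] minimize total effective resistance over edge weights. Its derivative along an edge is a negative multiple of the squared biharmonic distance, and Black et al. [11] show that the weighted sum of these squared distances recovers total resistance. These two identities are the algebra behind the limit in Theorem 6(a). The limiting fixed-point condition is the equivalence condition for A-optimal design [12]. Our contributions are the connection to ESR and an entropic inequality that needs neither reversibility nor a limit. Our convergence proof uses the standard Frank–Wolfe recursion [13], which Hazan et al. [14] brought to exploration with policy-dependent rewards.

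## 3 The Temporal Geometry of Effective Empowerment

We first separate the objective from the algorithm, and then compute the objective.

### 3.1 Preliminaries

Consider a finite MDP with $n\ge2$ states, human actions $a$, assistant actions $b$, dynamics $p(s'\mid s,a,b)$, and initial distribution $p_0$. As in Algorithm 1 of [1], the human policy $\pi_H(a\mid s)$ is given. An assistant is a stationary policy $\pi(b\mid s)$, inducing a transition matrix $P_\pi$. For $\gamma\in(0,1)$, write

$$\varepsilon=1-\gamma,\qquad M_\pi=\varepsilon(I-\gamma P_\pi)^{-1},\qquad \rho_\pi=p_0M_\pi .$$

Logarithms are natural. The notation $O(\varepsilon)$ refers to $\gamma\to1$ with the environment and the human fixed.

**Effective Empowerment.** The future state is $s^+=s_{t+j}$, where $j\ge1$ has probability $\varepsilon\gamma^{j-1}$. With exact critics fitted to $\pi$, ESR's expected reward is, up to an additive constant,

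$$r_\pi(s,b)=I_\pi(a_t;s^+\mid s_t=s,\ b_t=b).$$

The return of an assistant $\sigma$ under this reward, and the effective empowerment of $\pi$, are

$$F(\sigma;\pi)=\mathbb E_\sigma\sum_{t\ge0}\gamma^t r_\pi(s_t,b_t),\qquad \mathcal E(\pi)=F(\pi;\pi).$$

We condition on $b_t$ because ESR's critics do. The objective as first defined in [1] omits this conditioning. Since $a_t$ and $b_t$ are independent given $s_t$, that version is at most $\mathcal E$, with equality for deterministic assistants. Our upper bounds, and our comparisons against deterministic assistants, therefore hold for both versions.

**Fixed Points.** ESR alternates between refitting $r_\pi$ and improving $F(\cdot\,;\pi)$. We call $\pi$ an *ESR fixed point* in a policy class $\Pi\ni\pi$ if

$$F(\sigma;\pi)\le F(\pi;\pi)\quad\text{for all }\sigma\in\Pi. \tag{1}$$

Fixed points exist in the class of all stationary policies. To see this, apply Kakutani's theorem to the map sending $\pi$ to the policies that are greedy for the optimal Q-function of $r_\pi$.

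**Travel Times.** Let $\tau_g$ be the first time $t\ge0$ at which $s_t=g$, and $\tau_g^+$ the first such time $t\ge1$. Under $\pi$, define

$$H_\pi(x,g)=\mathbb E_x\tau_g,\qquad B(\pi)=\max_{x,g}H_\pi(x,g),\qquad u_g(x)=\mathbb E_x\gamma^{\tau_g},\qquad z_g=\mathbb E_g\gamma^{\tau_g^+}.$$

The strong Markov property gives

$$M_\pi(x,g)=u_g(x)M_\pi(g,g),\qquad M_\pi(g,g)=\frac{\varepsilon}{1-z_g}. \tag{2}$$

The successor distance [5] from $x$ to $g$ is $\log(1/u_g(x))$. Its mean from a start distribution $\nu$ to the human's own future is

$$D_\nu(\pi)=\sum_{x,g}\nu(x)M_\pi(x,g)\log\frac1{u_g(x)}.$$

If $P_\pi$ is irreducible with stationary distribution $\mu_\pi$, then $K(\pi)=\sum_g\mu_\pi(g)H_\pi(x,g)$ does not depend on $x$ [15, Ch. 2]. This mean travel time is *Kemeny's constant*.

### 3.2 Intuition for the Reversal

Suppose a human crosses between two rooms with probability $q$ per step, where $\varepsilon\ll q\ll1$ and the assistant controls $q$. A crossing matters for about $1/q$ steps, so it shifts the law of $s^+$ by about $\varepsilon/q$. It therefore carries about $(\varepsilon/q)^2$ nats. An assistant allowing rate $q'$ sees about $q'/\varepsilon$ crossings within the horizon. Thus

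$$F(q';q)\asymp\frac{\varepsilon q'}{q^2},\qquad \mathcal E(q)\asymp\frac{\varepsilon}{q}.$$

The RL step raises the crossing rate, and doing so lowers the objective. The results below make this informal picture precise.

### 3.3 Relating Empowerment to Travel Time

Let $\kappa(z)=z\log(1/z)/(1-z)$, which increases from $0$ to $1$ on $[0,1]$.

**Theorem 1.** *For every assistant $\pi$ and every $\gamma$,*

$$\gamma\,\mathcal E(\pi)\ \le\ D_{p_0}(\pi)-\sum_g\rho_\pi(g)\,[\kappa(\gamma)-\kappa(z_g)]\ \le\ D_{p_0}(\pi). \tag{3}$$

*If $P_\pi$ is irreducible, then*

$$\mathcal E(\pi)\le\varepsilon\Big(K(\pi)-\frac{n-1}2\Big)+O(\varepsilon^2). \tag{4}$$

*If the dynamics and $\pi$ are deterministic, then (4) and the first inequality in (3) are equalities.*

In the deterministic case, $\gamma\mathcal E$ is within one nat of the mean successor distance at every horizon. At long horizons, it ranks irreducible assistants by how slowly the human gets around. The proofs of all numbered results are in Appendix A.

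## 4 What ESR Optimizes

### 4.1 A Reversal Inequality

For a function $f$ on states, let $\hat f(s,a,b)=\sum_{s'}p(s'\mid s,a,b)f(s')$. We measure how much the human's choices move $f$ under an assistant $\sigma$ by

$$C_\sigma(f)=\tfrac12\sum_{s,b}\rho_\sigma(s)\,\sigma(b\mid s)\operatorname{Var}_{a\sim\pi_H(\cdot\mid s)}\hat f(s,a,b).$$

The *resistance* $R_\sigma(\nu,g)$ is the least $R$ such that $(f(g)-\mathbb E_\nu f)^2\le R\,C_\sigma(f)$ for all $f$, or $\infty$ if there is none. The *resistance diameter* is $R_\sigma=\max_{x,g}R_\sigma(\delta_x,g)$. Jensen's inequality gives $R_\sigma(\nu,g)\le R_\sigma$. For lazy reversible walks, Lemma 9 bounds these resistances by commute times.

**Theorem 2.** *In every finite MDP, for every $\gamma$, every distribution $\nu$, and all assistants $\pi,\sigma$ with $R_\sigma<\infty$,*

$$D_\nu(\pi)^2\ \le\ \varepsilon\,F(\sigma;\pi)\sum_g(\nu M_\pi)(g)\,R_\sigma(\nu,g). \tag{5}$$

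If $\pi$ has large empowerment, then $D_{p_0}(\pi)$ is large by Theorem 1. Inequality (5) then makes the return of a low-resistance competitor *quadratically* large, so $\pi$ cannot be a fixed point.

### 4.2 Guarantees for Fixed Points

**Theorem 3.** *Let $\pi$ be an ESR fixed point in any class $\Pi$, and let $\sigma\in\Pi$ have $R_\sigma<\infty$. Then*

$$\mathcal E(\pi)\le\varepsilon R_\sigma/\gamma^2 .$$

*Moreover, put $W=1+R_\sigma^2/\gamma^2$. If $\varepsilon W<1$, then $P_\pi$ is irreducible and*

$$B(\pi)\le\frac{W}{1-\varepsilon W}.$$

So if one available assistant keeps its resistance diameter bounded as $\gamma\to1$, every fixed point lets the human reach every state in bounded expected time. For the average trip we can remove the square.

**Assumption 1** (Short Time Steps). The dynamics are deterministic. For every $(s,b)$, the human's action changes the state with probability at most $h<1$.

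**Corollary 4.** *Under Assumption 1, let $\sigma\in\Pi$ induce an irreducible reversible chain. Then, uniformly over ESR fixed points $\pi$ in $\Pi$,*

$$\sum_{x,g}\mu_\pi(x)\mu_\pi(g)H_\pi(x,g)\le\frac1{1-h}\sum_{x,g}\mu_\pi(x)\mu_\pi(g)H_\sigma(x,g)+O(\varepsilon).$$

Both sides use the same trips, namely those between states the human frequents under $\pi$. The chain $P_\pi$ need not be reversible, and $\Pi$ may contain all stationary policies.

### 4.3 ESR as Descent on Empowerment

When the assistant changes the human's routes but not their long-run whereabouts, the reversal is complete.

**Assumption 2** (Doors). At state $x$, the human tries the door to $y\ne x$ with probability $q(x,y)$ and otherwise waits. We have $\sum_yq(x,y)\le h<1$ and $\mu(x)q(x,y)=\mu(y)q(y,x)$ for a positive distribution $\mu=p_0$. Each assistant action is a *layout*: a set of open doors forming a connected spanning subgraph of the support of $q$. A move succeeds exactly when its door is open. The policy class is the simplex $\Theta$ of state-independent distributions over the available layouts.

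One example is a human who makes Metropolis steps on a utility $U$ unknown to the assistant, so that $\mu\propto e^{\beta U}$. Then $K$ is the expected time to reach a goal drawn from the human's own Boltzmann distribution. Since $F(\eta;\theta)$ is continuous, and linear in $\eta$, Kakutani's theorem again gives a fixed point.

**Theorem 5.** *Under Assumption 2, let $\theta$ be any ESR fixed point.*

*(a) For every $\eta\in\Theta$ with $\varepsilon B(\eta)<1$,*

$$\mathcal E(\theta)\le\frac{\mathcal E(\eta)}{(1-h)^2\,(1-\varepsilon B(\eta))^5}.$$

*(b) For every single layout $b$,*

$$\mathcal E(\theta)\le\mathcal E(b)+\varepsilon\,\frac{h(n-1)}{2(1-h)}+O(\varepsilon^2).$$

Part (a) says that fixed points are nearly global minimizers when $h$ is small and the horizon is long compared with hitting times. Part (b) needs no small $h$: by (4), its error is of lower order whenever $K(b)\gg n/(1-h)$.

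The minimum can be far below the maximum. If $q(x,y)=h/(n-1)$ for all $x\ne y$, opening every door gives $K=(n-1)^2/(hn)$. Opening only a Hamiltonian cycle multiplies $K$ by $n(n+1)/12$.

The reversal also holds along the learning trajectory.

**Theorem 6.** *Under Assumption 2:*

*(a) Replace $q$ by $cq$, and let $K$ denote Kemeny's constant for $c=1$. For every $\theta\in\Theta$, the gradients along $\Theta$ satisfy*

$$\lim_{c\to0}\lim_{\gamma\to1}\frac c\varepsilon\nabla\mathcal E(\theta)=\nabla K(\theta),\qquad \lim_{c\to0}\lim_{\gamma\to1}\frac c\varepsilon\nabla_\eta F(\eta;\theta)\Big|_{\eta=\theta}=-\nabla K(\theta).$$

*(b) From any $\theta_0$, run ESR with damped updates:*

$$\eta_k\in\arg\max_{\eta\in\Theta}F(\eta;\theta_k),\qquad \theta_{k+1}=\theta_k+\tfrac2{k+2}(\eta_k-\theta_k).$$

*Then for $k\ge1$,*

$$\frac{K(\theta_k)}{\min_\Theta K}\le\frac1{1-h}+O\Big(\varepsilon+\frac1k\Big),\qquad \frac{\mathcal E(\theta_k)}{\min_\Theta\mathcal E}\le\frac1{(1-h)^2}+O\Big(\varepsilon+\frac1k\Big).$$

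## 5 Examples

We use three examples to test the scope of these results. In each, $\Pi$ contains all stationary assistants. The last two use the following expansion for irreducible $P_\pi$, proved in Lemma 7:

$$r_\pi(s,b)=\frac{\varepsilon^2}2\sum_g\mu_\pi(g)\operatorname{Var}_a\mathbb E[H_\pi(s',g)\mid s,a,b]+O(\varepsilon^3). \tag{6}$$

### 5.1 Would a true maximizer behave differently?

The human starts in a hall with $m\ge2$ rooms and waits with probability $1/2$ at each step. Otherwise they enter a uniformly random room from the hall, or try to return to the hall from a room. The assistant can lock the exits.

Always locking gives $\mathcal E\to\log m$: the human spends two steps in the hall on average, each worth $\frac12\log m$ in the limit. Jensen's inequality gives $D_{p_0}(\pi)\le B(\pi)\log(1/\gamma)$. By (3), every maximizer of $\mathcal E$ therefore has

$$B(\pi)\ge(1-o(1))\frac{\log m}{1-\gamma}.$$

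ESR instead opens every exit after one exact policy update, for every $\gamma$ and every initial $\pi$. The rows of the invertible matrix $M_\pi$ are distinct, so opening earns positive reward. Locking earns zero and leaves the state unchanged, so its optimal Q-value is $\gamma V^*<V^*$. The open policy has $K=2m-1$, and hence $\mathcal E=\varepsilon(3m-2)/2+O(\varepsilon^2)$.

### 5.2 Is the square in Theorem 3 necessary?

It is. Take states $1,2,3$. At $1$ and $2$, the human acts with probability $q<1/2$ and otherwise stays. If the assistant plays *swap*, acting leads to the other of these two states. If it plays *open*, acting leads to $3$. From $3$, the next state is uniform on $\{1,2\}$ regardless of actions. Let $\pi_\theta$ play *open* with probability $\theta$.

For $\theta>0$, put $H=H(1,2)\ge1/q$. We have $H(3,1)=H(3,2)=1+H/2$, $H(1,3)=1/(q\theta)$, and $\mu(3)=q\theta(1-\mu(3))$. By (6), up to a common positive factor, the leading rewards are

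$$H^2\ \text{ for swap},\qquad 1+\frac{H^2}4+\frac1{q\theta}\ \text{ for open}.$$

At $\theta=2q$, *swap* has strictly larger reward.

Let $A(\theta)$ be the advantage of *open* over *swap* for policy $\pi_\theta$ and reward $r_{\pi_\theta}$. It is continuous on $[0,1]$. Since $V(3)=\gamma V(1)\le V(1)=V(2)$, we get $A(2q)<0$ for $\gamma$ near $1$. Either $A(0)\le0$ or $A$ vanishes in $(0,2q)$. In both cases some $\pi_\theta$ with $\theta\le2q$ is greedy for its own Q-function. It is therefore a fixed point, and $B(\pi_\theta)\ge1/(2q^2)$.

For $\sigma=\pi_{1/2}$, the occupancies of $1$ and $2$ tend to $1/(2+q)>2/5$. Thus $C_\sigma(f)\ge\frac q{20}(f(x)-f(y))^2$ for each pair $x,y$, giving $R_\sigma\le20/q$. Hence $B(\pi_\theta)\ge R_\sigma^2/800$, and $q$ can be arbitrarily small.

### 5.3 Must the competitor in Corollary 4 be reversible?

This hypothesis cannot be dropped. On a ring of $n\ge3$ states, let the human try each direction with probability $h/2$, where $h\le1/2$. The assistant allows either both directions or only clockwise moves.

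Under the two-way policy, the vectors $H(s\pm1,\cdot)-H(s,\cdot)$ have a common norm $v>0$ in $L^2(\mu)$. The sum in (6) is at least $h(1-h)v^2$ for the two-way action. It equals $\frac h2(1-\frac h2)v^2$, which is smaller, for the one-way action. Rewards do not depend on $s$, so the two-way policy is a fixed point for $\gamma$ near $1$. Its mean travel time is $(n^2-1)/(6h)$, whereas the one-way policy achieves $(n-1)/h$ with the same stationary distribution.

## 6 Discussion

Effective empowerment rewards choices whose consequences persist. ESR holds that persistence fixed and gives the human more opportunities to make such choices, which in turn makes them less persistent. In door environments this feedback turns an intended maximization into a minimization, and nearly minimizes the human's travel time.

**Limitations.** We analyze critics that are exact for every action, an unregularized RL step, and a fixed Markov human. The global minimization result requires Assumption 2. For general policy classes we prove only Theorem 3 and Corollary 4. The comparisons are informative when the horizon exceeds travel times. The experiments in [1] report a Q-learning discount of $0.9$, and we do not claim that they lie in this regime.

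**Safety risks.** Differentiating through the critic, or selecting checkpoints by measured empowerment, may look like a harmless improvement to ESR. Theorem 6 and Section 5.1 show that optimizing the objective more faithfully can instead select assistants that obstruct or confine the user.

## Appendix A. Theoretical Analysis

We drop the subscript $\pi$ when it is clear and write $M_{xg}=M(x,g)$. For $X\ge0$, let $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$, with $0\log0=0$. Given $(s,a,b)$, the probability that $s^+=g$ is $M_{gg}\hat u_g(s,a,b)$. Since Ent is positively homogeneous,

$$r_\pi(s,b)=\sum_gM_{gg}\operatorname{Ent}_a\hat u_g(s,a,b). \tag{7}$$

### A.1 Three Lemmas

**Lemma 7.** *Let $P_\pi$ be irreducible and $B=B(\pi)$. Then*

$$u_g\ge1-\varepsilon B,\qquad 1-\varepsilon B\le\frac{\mu(g)}{M_{gg}}\le1,\qquad \rho_\pi\ge(1-\varepsilon B)\mu. \tag{8}$$

*Moreover, $M_{xg}=\mu(g)(1+O(\varepsilon))$, $D_\nu=\varepsilon K+O(\varepsilon^2)$, and (6) holds. These expansions are uniform over $\nu$ and over policies with $B$ below any fixed constant.*

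*Proof.* Bernoulli's inequality gives the first bound. From $\mu M=\mu$ and (2), we have $\mu(g)=M_{gg}\mathbb E_\mu u_g$. This gives the rest of (8) and the expansion of $M$.

By the Markov property, $\mathbb E\tau_g^2\le2\,\mathbb E\sum_{t<\tau_g}(\tau_g-t)\le2B^2$. Also $0\le\gamma^\tau-1+\varepsilon\tau\le\varepsilon^2\tau^2/2$ for integers $\tau\ge0$. Hence $u_g=1-\varepsilon H(\cdot,g)+O(\varepsilon^2)$. Substitute this into the definition of $D_\nu$ and into (7), using $\operatorname{Ent}(1+Y)=\frac12\operatorname{Var}Y+O(\|Y\|_\infty^3)$. ∎

**Lemma 8.** *For all $\pi,\sigma$, with $M$ and $u_g$ computed under $\pi$,*

$$\varepsilon F(\sigma;\pi)\ge\sum_gM_{gg}\,C_\sigma(u_g).$$

*Proof.* The function $x\log x-x^2/2$ is convex on $[0,1]$. So $\operatorname{Ent}X\ge\frac12\operatorname{Var}X$ whenever $0\le X\le1$. Apply this in (7), and use $\varepsilon F(\sigma;\pi)=\sum_{s,b}\rho_\sigma(s)\sigma(b\mid s)r_\pi(s,b)$. ∎

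For an irreducible reversible chain, let $L_\sigma=I-P_\sigma$ act on the mean-zero subspace of $L^2(\mu_\sigma)$. Write $\phi_1,\dots,\phi_{n-1}$ for an orthonormal eigenbasis and $\ell_i>0$ for the eigenvalues.

**Lemma 9.** *For such a chain, $K(\sigma)=\operatorname{tr}L_\sigma^{-1}$. If Assumption 1 holds and $\rho_\sigma\ge\lambda\mu_\sigma$ with $\lambda>0$, then for every $\nu$,*

$$R_\sigma\le\frac{2B(\sigma)}{\lambda(1-h)},\qquad \sum_g\nu(g)R_\sigma(\nu,g)\le\frac{\sum_{x,g}\nu(x)\nu(g)H_\sigma(x,g)}{\lambda(1-h)}.$$

*Proof.* We use the classical formula

$$H_\sigma(x,g)=\sum_i\phi_i(g)\,(\phi_i(g)-\phi_i(x))/\ell_i. \tag{9}$$

It holds because the right side vanishes at $x=g$, and applying $I-P_\sigma$ to it gives $1-\mathbf 1_{x=g}/\mu_\sigma(g)$. Averaging over $g\sim\mu_\sigma$ gives the trace formula.

Given $(s,b)$, the increment $Y=f(s')-f(s)$ is nonzero with probability at most $h$. Cauchy–Schwarz gives $(\mathbb EY)^2\le h\,\mathbb EY^2$, so $\operatorname{Var}Y\ge(1-h)\mathbb EY^2$. Therefore

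$$C_\sigma(f)\ge\lambda(1-h)\langle f,(I-P_\sigma)f\rangle_{\mu_\sigma}. \tag{10}$$

Expanding $f$ in the eigenbasis and applying Cauchy–Schwarz gives

$$\lambda(1-h)R_\sigma(\nu,g)\le\sum_i(\phi_i(g)-\mathbb E_\nu\phi_i)^2/\ell_i .$$

For $\nu=\delta_x$, the right side equals $H_\sigma(x,g)+H_\sigma(g,x)$ by (9). For general $\nu$, its average over $g\sim\nu$ is $\sum_i\operatorname{Var}_\nu(\phi_i)/\ell_i$. By (9), this equals $\sum_{x,g}\nu(x)\nu(g)H_\sigma(x,g)$. ∎

### A.2 Connecting Empowerment to Travel Time

*Proof of Theorem 1.* Let $\mathcal H$ denote Shannon entropy and $N=PM$, so the row $N_s$ is the law of $s^+$ given $s$. Put $e(s)=\mathcal H(M_s)$ and

$$J(s)=I(s';s^+\mid s)=\mathcal H(N_s)-(Pe)(s).$$

The chain rule and data processing give

$$\sum_b\pi(b\mid s)r_\pi(s,b)\le I(a,b;s^+\mid s)\le J(s).$$

Both steps are equalities when $\pi$ and the dynamics are deterministic.

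Since $M_s=\varepsilon\delta_s+\gamma N_s$,

$$e(s)=\gamma\mathcal H(N_s)+\varepsilon\log\frac1{M_{ss}}+\gamma\sum_gN_{sg}\log\frac{N_{sg}}{M_{sg}}.$$

The ratio in the last sum is $1/\gamma$ for $g\ne s$. By (2), $\gamma N_{ss}=z_sM_{ss}$, so the ratio is $z_s/\gamma$ for $g=s$. The last term is therefore

$$\gamma\log(1/\gamma)+z_sM_{ss}\log z_s=\varepsilon[\kappa(\gamma)-\kappa(z_s)].$$

It follows that

$$\gamma J(s)=((I-\gamma P)e)(s)-\varepsilon\Big[\log\frac1{M_{ss}}+\kappa(\gamma)-\kappa(z_s)\Big].$$

Multiply by the row vector $\rho/\varepsilon=p_0(I-\gamma P)^{-1}$. By (2), $\mathbb E_{p_0}e+\sum_g\rho(g)\log M_{gg}=D_{p_0}$. This proves the first part of (3), with its equality case. The second part holds because $z_g\le\gamma$ and $\kappa'(z)=(z-1-\log z)/(1-z)^2\ge0$.

For (4), Lemma 7 gives $1-z_g=\varepsilon/\mu(g)+O(\varepsilon^2)$ and $\rho=\mu+O(\varepsilon)$. Since $\kappa(1-y)=1-y/2+O(y^2)$, the sum in (3) equals

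$$\frac\varepsilon2\sum_g(1-\mu(g))+O(\varepsilon^2)=\frac{\varepsilon(n-1)}2+O(\varepsilon^2).$$

Combine this with $D_{p_0}=\varepsilon K+O(\varepsilon^2)$. The error is uniform for bounded $B$, because the mean return time $1/\mu(g)$ is at most $1+B$. ∎

### A.3 Analyzing Fixed Points

*Proof of Theorem 2.* Let $\bar u_g=\mathbb E_\nu u_g$, so that $(\nu M)(g)=M_{gg}\bar u_g$. The function $y\log(1/y)$ is concave. It is at most $\sqrt y\,(1-y)$ on $[0,1]$, since for $y=e^{-2w}$ this says $w\le\sinh w$. Hence

$$D_\nu=\sum_gM_{gg}\,\mathbb E_\nu\Big[u_g\log\frac1{u_g}\Big]\le\sum_gM_{gg}\sqrt{\bar u_g}\,(1-\bar u_g).$$

Because $u_g(g)=1$, we have $(1-\bar u_g)^2\le R_\sigma(\nu,g)\,C_\sigma(u_g)$. Thus

$$D_\nu\le\sum_g\sqrt{(\nu M)(g)\,R_\sigma(\nu,g)}\ \sqrt{M_{gg}\,C_\sigma(u_g)}.$$

Apply Cauchy–Schwarz and Lemma 8. ∎

*Proof of Theorem 3.* By (3), (5), and (1),

$$\gamma^2\mathcal E(\pi)^2\le D_{p_0}(\pi)^2\le\varepsilon\,\mathcal E(\pi)\sum_g\rho_\pi(g)R_\sigma(p_0,g). \tag{11}$$

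The sum is at most $R_\sigma$, which proves the first claim.

Fix $g$ and let $t=\max_x(1-u_g(x))/\varepsilon$. Then $z_g=\gamma(Pu_g)(g)\ge\gamma(1-\varepsilon t)$, so $M_{gg}\ge1/(1+t)$ by (2). Lemma 8, (1), and the first claim give

$$\frac{\varepsilon^2t^2}{1+t}\le R_\sigma M_{gg}C_\sigma(u_g)\le R_\sigma\,\varepsilon\,\mathcal E(\pi)\le\frac{\varepsilon^2R_\sigma^2}{\gamma^2}.$$

Since $t-1\le t^2/(1+t)$, we obtain $t\le W$. If $\varepsilon W<1$, every $u_g(x)$ is positive, so the chain is irreducible and $B(\pi)<\infty$.

Let $G\ge1$ be an independent geometric time with parameter $\varepsilon$. Then $\mathbb E_x\min(\tau_g,G)=(1-u_g(x))/\varepsilon\le W$ and $\Pr_x(G\le\tau_g)=1-u_g(x)\le\varepsilon W$. The Markov property at time $G$ gives $B(\pi)\le W+\varepsilon WB(\pi)$. ∎

*Proof of Corollary 4.* By (8), Lemma 9 applies to $\sigma$ with $\lambda=1-\varepsilon B(\sigma)$. So $R_\sigma$ stays bounded as $\gamma\to1$. Theorem 3 then bounds $B(\pi)$ uniformly, and Lemma 7 applies uniformly to fixed points.

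Take $\nu=\mu_\pi$ in (5), so that $\nu M_\pi=\nu$. We have $D_\nu=\varepsilon K(\pi)+O(\varepsilon^2)$ and $F(\sigma;\pi)\le\mathcal E(\pi)\le\varepsilon K(\pi)+O(\varepsilon^2)$. Lemma 9 yields

$$K(\pi)^2\le\frac{K(\pi)}{1-h}\sum_{x,g}\mu_\pi(x)\mu_\pi(g)H_\sigma(x,g)+O(\varepsilon).$$

Divide by $K(\pi)$, which is at least $1-\min_x\mu_\pi(x)\ge1/2$. ∎

### A.4 Analyzing Door Environments

Under Assumption 2, every $\eta\in\Theta$ gives an irreducible reversible chain with $\rho_\eta=\mu_\eta=\mu$ and $L_\eta=\sum_b\eta_bL_b$. Since $P_b$ has diagonal entries at least $1-h$, we have $0\prec L_b\preceq2hI$. Hitting times are bounded on the compact set $\Theta$, so all expansions are uniform. Lemma 9 with $\lambda=1$ gives

$$T_\eta:=\sum_g\mu(g)R_\eta(\mu,g)\le\frac{K(\eta)}{1-h}. \tag{12}$$

Diagonalizing $M_\eta$ gives

$$M_\eta(\cdot,g)=\mu(g)(1+\varepsilon w_g),\qquad w_g=(\varepsilon I+\gamma L_\eta)^{-1}\Big(\frac{\mathbf 1_g}{\mu(g)}-1\Big)=\sum_i\frac{\phi_i(g)\,\phi_i}{\varepsilon+\gamma\ell_i}. \tag{13}$$

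*Proof of Theorem 5.* (a) By (11) and (12),

$$\mathcal E(\theta)\le\frac{\varepsilon K(\eta)}{\gamma^2(1-h)}.$$

Put $\xi=1-\varepsilon B(\eta)$. Apply Lemma 8 with $\pi=\sigma=\eta$, followed by (8), (10), and (13):

$$\mathcal E(\eta)\ge\frac1\varepsilon\sum_g\frac{C_\eta(M_\eta(\cdot,g))}{M_\eta(g,g)}\ge\xi(1-h)\,\varepsilon\sum_i\frac{\ell_i}{(\varepsilon+\gamma\ell_i)^2}.$$

Since $1/\ell_i\le K(\eta)\le B(\eta)$, we have $\varepsilon+\gamma\ell_i\le\ell_i(1+\varepsilon B(\eta))\le\ell_i/\xi$. Therefore

$$\mathcal E(\eta)\ge\xi^3(1-h)\,\varepsilon K(\eta). \tag{14}$$

Combine the two bounds, noting that $\gamma\ge\xi$ because $B(\eta)\ge1$.

(b) For a single layout and mean-zero $f$, stationarity gives

$$C_b(f)=\tfrac12\big(\|f\|_\mu^2-\|P_bf\|_\mu^2\big)=\langle f,(L_b-\tfrac12L_b^2)f\rangle_\mu. \tag{15}$$

Write $m=(n-1)/2$. In terms of the eigenvalues of $L_b$,

$$T_b=\sum_i\frac1{\ell_i-\ell_i^2/2}=\sum_i\Big(\frac1{\ell_i}+\frac1{2-\ell_i}\Big)\le K(b)+\frac m{1-h}.$$

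Let $y=\mathcal E(\theta)/\varepsilon$. By (4) and Lemma 7, $y+m\le D_\mu(\theta)/\varepsilon+O(\varepsilon)$. By (5) and (1), $D_\mu(\theta)/\varepsilon\le\sqrt{yT_b}\le(y+T_b)/2$. Hence

$$y\le T_b-2m+O(\varepsilon)\le K(b)-m+\frac{hm}{1-h}+O(\varepsilon).$$

The equality case of (4) identifies $K(b)-m$ with $\mathcal E(b)/\varepsilon+O(\varepsilon)$. ∎

*Proof of Theorem 6.* Using (13) at $\theta$,

$$\frac{F(\eta;\theta)}\varepsilon=\sum_{s,b,g}\mu(s)\,\eta_b\,\mu(g)\,\frac{\operatorname{Ent}_a[1+\varepsilon\hat w_g(s,a,b)]}{\varepsilon^2}.$$

Each $w_g$ is analytic in $(\varepsilon,\theta)$ near $\{0\}\times\Theta$, and each Ent term vanishes to second order at $\varepsilon=0$. So $F/\varepsilon$ extends analytically to $\varepsilon=0$, with value $\sum_iC_\eta(\phi_i)/\ell_i^2$ in the eigenbasis of $L_\theta$. By (15),

$$F(\eta;\theta)/\varepsilon=\Phi(\eta;\theta)-\Psi(\eta;\theta)+O(\varepsilon), \tag{16}$$

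uniformly together with first derivatives, where

$$\Phi(\eta;\theta)=\operatorname{tr}(L_\theta^{-1}L_\eta L_\theta^{-1}),\qquad \Psi(\eta;\theta)=\tfrac12\sum_b\eta_b\operatorname{tr}(L_\theta^{-1}L_b^2L_\theta^{-1})\ge0.$$

From $K(\theta)=\operatorname{tr}L_\theta^{-1}$ we get

$$\Phi(\theta;\theta)=K(\theta),\qquad \nabla_\eta\Phi(\eta;\theta)=-\nabla K(\theta). \tag{17}$$

(a) Replacing $q$ by $cq$ multiplies each $L_b$ by $c$. This divides $\Phi$ by $c$ and leaves $\Psi$ unchanged. Both limits follow from (16) and (17).

(b) Let $\eta^*$ minimize $K$, and write $K^*=K(\eta^*)/(1-h)$ and $K_k=K(\theta_k)$. By (16) and the choice of $\eta_k$, followed by (5), (12), and Lemma 7,

$$\Phi(\eta_k;\theta_k)\ge\frac{F(\eta^*;\theta_k)}\varepsilon-O(\varepsilon)\ge\frac{K_k^2}{K^*}-O(\varepsilon)\ge2K_k-K^*-c_1\varepsilon$$

for a constant $c_1$. By (17),

$$\langle\nabla K(\theta_k),\eta_k-\theta_k\rangle=K_k-\Phi(\eta_k;\theta_k)\le-\Delta_k,\qquad \Delta_k:=K_k-K^*-c_1\varepsilon.$$

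The Hessian of $K$ is bounded on $\Theta$. With $\alpha_k=2/(k+2)$, Taylor's theorem therefore gives $\Delta_{k+1}\le(1-\alpha_k)\Delta_k+c_2\alpha_k^2$ for a constant $c_2$. Since $\alpha_0=1$, induction yields $\Delta_k\le4c_2/(k+2)$ for $k\ge1$. This is the bound on $K(\theta_k)$.

Finally, (4) gives $\mathcal E(\theta_k)\le\varepsilon K_k+O(\varepsilon^2)$, and (14) gives $\min_\Theta\mathcal E\ge(1-h)\,\varepsilon\min_\Theta K-O(\varepsilon^2)$. The bound on $\mathcal E(\theta_k)$ follows. ∎
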